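# The Price of Replacement: Sharp Convergence Rates for Cardinality-Aware Expected Hypervolume Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective Bayesian optimization with cardinality-aware Pareto selection (MOBO-CAPS) seeks $M$ solutions of maximal joint hypervolume. The acquisition function recommended for this task, REHVI, credits a candidate with the expected gain from swapping it into the incumbent set. We determine its worst-case simple regret over a Matérn RKHS ball up to constants. REHVI always converges, but for every $M\ge2$ its rate after $T$ evaluations is a power of $1/\log T$. It can therefore need exponentially more evaluations than a grid followed by subset selection. The Bayes-optimal one-step rule that REHVI approximates has a phase transition: it is minimax optimal for rough kernels and logarithmic for smooth ones. For regular problems with an interior optimum, the transition lies between Matérn $3/2$ and Matérn $5/2$. Finally, replacing $q$ solutions at once remains logarithmic for every $q<M$ and becomes minimax optimal at $q=M$.

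## 1 Introduction

A decision maker who runs multi-objective Bayesian optimization can often use only a few of the resulting solutions. Wang, Branke and Poloczek (2026) formalized this as MOBO-CAPS and built the cardinality constraint into the acquisition function. They describe three rules based on expected improvement (EI). The Bayes-optimal one-step rule is set aside as too expensive, and the collective rule CHO-EI as too hard to optimize. The third, REHVI, ranks first in their experiments and is the method they recommend. Their regret bound concerns a different algorithm, batched CHO-UCB.

A cardinality constraint changes what counts as an improvement. With one objective, any suboptimal incumbent can be improved by a single evaluation. With a set of $M$ solutions, a better set may pay off only after several of its members have been evaluated. We ask: **what does it cost to credit an evaluation only with its immediate gain in the best $M$-point hypervolume?**

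We answer this question with three results, each with matching upper and lower bounds. First, we find the worst-case rate of REHVI, which is logarithmic. Second, we find the rate of the exact one-step rule, and the smoothness at which it changes from polynomial to logarithmic. Third, we show that a batch size of $M$ is necessary and sufficient for batched replacement to have a polynomial rate. To our knowledge, no convergence rate was previously known for any of these rules.

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 states the results, Section 5 compares them, and Section 6 concludes. Appendix A contains the proofs.

## 2 Literature Review

For one objective, Vazquez and Bect (2010) proved that EI with a fixed prior of finite smoothness converges. Bull (2011) showed that the minimax simple regret over a Matérn-$\nu$ RKHS ball is of order $T^{-\nu/d}$, and that EI attains $T^{-\min(\nu,1)/d}$ up to logarithms. Vazquez and Petit recently obtained the optimal rate for EI (see Wang, Zheng, Wang and Ng, 2026). The known inconsistency results use estimated hyperparameters (Bull, 2011) or analytic kernels (Yarotsky, 2013). Our lower bounds hold for fixed Matérn priors, where ordinary EI is optimal. We borrow hidden bumps and flat regions from Bull's constructions.

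With noise and finitely many alternatives, Ryzhov (2016) showed that EI samples inferior alternatives only logarithmically often. The comparison of a Gaussian tail with a polynomial that drives his result also appears here. Komiyama (2022) showed that Bayes-optimal best-arm identification can have poor frequentist performance.

In evolutionary optimization, Zitzler, Thiele and Bader (2010) showed that single replacements need not reach a set of maximal hypervolume. Bringmann and Friedrich (2014) extended this to any number of replacements below $M$, and Lemma A.7 is a variant of their obstruction. These results involve no surrogate model and give no rates. They also do not apply to the one-step rule, which keeps every past observation available.

For MOBO-CAPS, the bound of Wang, Branke and Poloczek (2026) for batched CHO-UCB is $T^{-\min(\nu/d,1)}$ up to logarithms, and the algorithm must know the RKHS norm bound. Gutowski et al. (2026) study hypervolume slates in a finite-armed bandit.

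Our bound on posterior variances along arbitrary sequences comes from greedy kernel interpolation (Wenzel, Santin and Haasdonk, 2023; Santin, Wenzel and Haasdonk, 2024). So does the idea that points of nearly maximal variance stay away from earlier points (Wenzel, Santin and Haasdonk, 2021).

## 3 Problem Statement

We maximize $\mathbf f=(f_1,\dots,f_K)$ over $\mathcal X=[0,1]^d$ from noise-free evaluations, with $K\ge2$ and $M\ge2$. Inputs are called *solutions* and outputs *points*. The reference point is the origin, so $\mathrm{HV}(A)$ is the volume of $\{z\ge0: z\le y\text{ for some }y\in A\}$. Write
$$\mathrm{HV}_M(A)=\max\{\mathrm{HV}(S):S\subseteq A,\ |S|\le M\},\qquad V^\star=\mathrm{HV}_M(\mathbf f(\mathcal X)).$$

An algorithm starts from a design $D_0$ of $n_0\ge2$ solutions and evaluates $q\le M$ solutions per round. Let $D_t$ be the set evaluated after $t$ rounds, and let $V_t=\mathrm{HV}_M(\mathbf f(D_t))$. The *incumbent* $\mathcal P_t^M\subseteq D_t$ is a set of at most $M$ solutions attaining $V_t$. The simple regret is $r_t=V^\star-V_t$. Counting rounds rather than evaluations affects only constants.

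**Assumption 3.1 (Model).** The objectives are modeled by independent zero-mean Gaussian processes with one fixed Matérn kernel $k$ of smoothness $\nu\notin\mathbb N$. Each objective has norm at most $B$ in the RKHS $\mathcal H$ of $k$. Acquisition functions are computed and maximized exactly.

We write $\hat{\mathbf f}_t$ for the posterior process, and $\mu_t,\sigma_t$ for its mean and standard deviation. Ties may be broken by any rule based on the data. If that rule is randomized, regret means expected regret.

**Definition 3.2 (Worst-case regret).** A problem is *$\kappa$-regular* if some optimal set lies in $(0,1)^d$ and $V^\star-\mathrm{HV}_{M-1}(\mathbf f(\mathcal X))\ge\kappa$.

- $\mathcal R_T^{(1)}$ is the supremum of $r_T$ over all problems satisfying Assumption 3.1 and all initial designs of size $n_0$.
- $\mathcal R_T^{(2)}$ is the supremum over the $\kappa$-regular problems among these, for an arbitrary fixed initial design with at least two interior solutions.

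The index $p\in\{1,2\}$ reflects how hypervolume can fall off around an optimum: linearly at the boundary and quadratically in the interior. Upper bounds hold for every $\kappa>0$, and lower bounds for every sufficiently small fixed $\kappa$. Constants may depend on $d,K,M,B,k,n_0$ and, when $p=2$, on $\kappa$ and the initial design. The symbol $\asymp$ means equality up to such constants for all large $T$.

## 4 Convergence Analysis

Each rule queries a batch $X$ that maximizes $a_t(X)=\mathbb E\,G_t(\hat{\mathbf f}_t(X))$. The rules differ in the gain function $G_t$ and the batch size.

### 4.1 Replacement-aware Expected Hypervolume Improvement (REHVI)

REHVI has $q=1$ and
$$G_t(y)=\mathrm{HV}_M\big(\mathbf f(\mathcal P_t^M)\cup\{y\}\big)-V_t .$$
When fewer than $M$ non-dominated points have been observed, this is the ordinary hypervolume improvement, as in the original algorithm.

**Theorem 4.1 (Rate of REHVI).** *For $p\in\{1,2\}$, REHVI satisfies*
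$$\mathcal R_T^{(p)}\asymp(\log T)^{-\min(\nu,p)/(2\nu)} .$$

The reason is as follows. Suppose that a slightly better set exists, but that each of its new members is a poor replacement on its own. The acquisition value near those members is about $\exp(-c/\sigma_t^2)$. If the objectives are flat near an incumbent solution, the acquisition value there decays only polynomially in $T$. Exploration of the better set therefore stalls when $\sigma_t$ reaches the order $(\log T)^{-1/2}$.

### 4.2 The Bayes-Optimal One-Step Rule

One might attribute Theorem 4.1 to the restriction to a single swap. The one-step rule removes this restriction by solving the subset selection problem again for each possible outcome. It has $q=1$ and
$$G_t(y)=\mathrm{HV}_M\big(\mathbf f(D_t)\cup\{y\}\big)-V_t .$$

**Theorem 4.2 (Phase transition).** *For $p\in\{1,2\}$, the one-step rule satisfies*
$$\mathcal R_T^{(p)}\asymp\begin{cases}T^{-\nu/d},&\nu<p,\\[2pt] (\log T)^{-p/(2(\nu-p))},&\nu>p.\end{cases}$$

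A candidate must be combined with solutions that have already been evaluated. If those lie at distance $h$ from their optimal positions, the candidate must overcome a deficit of order $h^p$. Its posterior uncertainty at that resolution is of order $h^\nu$. For $\nu>p$ the model is confident that no single evaluation will help, even if it has correctly located the better set.

The main difficulty is to show that the algorithm never lands near the optimum by accident. We construct a front on which the deficit is of constant order across a neighborhood of each hidden optimal solution. There the rule behaves like variance maximization, and a Markov-type inequality shows that a nearby observation repels it.

### 4.3 Batched Replacement and Collective Expected Improvement (CHO-EI)

Wang, Branke and Poloczek (2026) suggest extending REHVI to batches. The direct extension, which we call $q$-REHVI, has
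$$G_t(y_1,\dots,y_q)=\mathrm{HV}_M\big(\mathbf f(\mathcal P_t^M)\cup\{y_1,\dots,y_q\}\big)-V_t .$$
Their rule CHO-EI has $q=M$ and $G_t=(\mathrm{HV}(\{y_1,\dots,y_M\})-V_t)^+$.

A *recommendation rule* maps the data to any $M$ solutions, evaluated or not. Its regret is $V^\star$ minus their true hypervolume.

**Theorem 4.3 (Batch-size threshold).**

1. *Let $1\le q<M$ and fix any initial design. The smallest worst-case regret that a recommendation rule can achieve from $T$ rounds of $q$-REHVI is $\asymp(\log T)^{-1/2}$. The lower bound already holds on regular problems.*
2. *Both $M$-REHVI and CHO-EI satisfy $\mathcal R_T^{(p)}\asymp T^{-\nu/d}$ for $p\in\{1,2\}$. No algorithm has a better rate.*

Part 1 shows that no post-processing of the data can give REHVI a polynomial rate. Part 2 uses the convexity of hypervolume in each objective separately, and the algorithms need not know $B$.

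## 5 Comparison of the Rules

The table lists the worst-case regret for the two most common Matérn kernels. The last row follows from Lemma A.2. All other entries are exact up to constants.

| Rule | $\nu=3/2$, regular | $\nu=5/2$, regular | $\nu=5/2$, general |
|---|---|---|---|
| REHVI | $(\log T)^{-1/2}$ | $(\log T)^{-2/5}$ | $(\log T)^{-1/5}$ |
| One-step rule | $T^{-3/(2d)}$ | $(\log T)^{-2}$ | $(\log T)^{-1/3}$ |
| $M$-REHVI, CHO-EI | $T^{-3/(2d)}$ | $T^{-5/(2d)}$ | $T^{-5/(2d)}$ |
| Grid, then subset selection | $O(T^{-3/(2d)})$ | $O(T^{-2/d})$ | $O(T^{-1/d})$ |

The original experiments use Matérn $5/2$. With this kernel, guaranteeing regret $\varepsilon$ on regular problems takes $\exp(\Theta(\varepsilon^{-5/2}))$ evaluations with REHVI and $\exp(\Theta(\varepsilon^{-1/2}))$ with the one-step rule. The logarithmic lower bounds persist, with other exponents, when the initial design is drawn at random after the problem is chosen (Remark A.10).

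**Limitations.** The results assume fixed hyperparameters, non-integer smoothness and exact computation. The hard problems are infinitely differentiable, but they depend on $T$ and contain flat regions, which are atypical under the prior. We make no claim about average-case behavior, and the results do not contradict the good performance of REHVI at small budgets.

## 6 Conclusion

Crediting an evaluation only with its immediate gain in the best $M$-point hypervolume can increase the worst-case cost of MOBO-CAPS exponentially. Exact subset selection inside the acquisition function prevents this only for rough kernels. Valuing $M$ evaluations jointly prevents it at every smoothness considered here. This is a reason to revisit the numerical optimization of CHO-EI. The corresponding rates under observation noise remain open.

## Appendix A: Proof

Throughout, $|\cdot|$ is the maximum norm, $\mathbf 1$ is the all-ones vector, and $c,C$ are positive constants that may change from line to line. A standard normal vector $Z\in\mathbb R^K$ satisfies $\mathbb P(Z\ge s\mathbf 1)\ge ce^{-Cs^2}$ for $s\ge0$.

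The space $\mathcal H$ is norm-equivalent to the Sobolev space $H^{\nu+d/2}(\mathcal X)$ (Bull, 2011, Lemma 3). Since $\nu\notin\mathbb N$, it embeds continuously in the Hölder space $C^\nu(\mathcal X)$.

### A.1 Geometry of Hypervolume

**Lemma A.1.** *Consider points with coordinates in $[-\bar y,\bar y]$.*

*(a) Moving each of at most $M$ points by at most $s$ within this range changes their hypervolume by at most $MK\bar y^{K-1}s$.*

*(b) For finite $A$, the function $e(\lambda)=\mathrm{HV}(A\cup\{y+\lambda\mathbf 1\})-\mathrm{HV}(A)$ is convex on $\mathbb R$. For $\lambda\ge0$, it satisfies $e(\lambda)-e(0)\ge\lambda e(0)/\bar y$.*

*(c) Write $M$ points as the rows of a matrix $Y$. Then $\mathrm{HV}(Y)$ is convex in each column. If $\Delta$ is bounded and $\Delta^j$ is obtained from $\Delta$ by setting all columns but the $j$th to zero, then*
$$\mathrm{HV}(Y+\Delta)-\mathrm{HV}(Y)=\sum_{j=1}^K\big[\mathrm{HV}(Y+\Delta^j)-\mathrm{HV}(Y)\big]+O(|\Delta|^2).$$

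*Proof.* Part (a) is the Lipschitz lemma of Wang, Branke and Poloczek (2026): changing one coordinate affects only a slab of volume $\bar y^{K-1}s$.

(b) A line parallel to $\mathbf 1$ meets the part of the positive orthant not dominated by $A$ in an upward ray. It meets $\{z\le y+\lambda\mathbf 1\}$ in a downward ray whose endpoint is affine in $\lambda$. The length of the intersection is convex in $\lambda$, and $e$ is the integral of these lengths. The inequality follows from $e(-\bar y)=0$.

(c) Convexity in column $j$ follows from
$$\mathrm{HV}(Y)=\int_{\mathbb R_+^{K-1}}\max\big(\{0\}\cup\{Y_{ij}:Y_{i,-j}\ge z\}\big)\,dz .$$
For nonempty $I\subseteq\{1,\dots,M\}$ and a column $w$, let $\ell_I(w)=\big(\min_{i\in I}w_i-\max(\{0\}\cup\{w_i:i\notin I\})\big)^+$. This is the length of the set of levels $s>0$ at which $\{i:w_i\ge s\}=I$. Hence
$$\mathrm{HV}(Y)=\sum_{I_1\cap\dots\cap I_K\ne\emptyset}\ \prod_{j=1}^K\ell_{I_j}(Y_{\cdot j}).$$
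Each $\ell_I$ is Lipschitz, so expanding the products proves the claim. ∎

**Lemma A.2.** *Let $X^\star=(x_1^\star,\dots,x_M^\star)$ be optimal, and let $X'\in\mathcal X^M$ satisfy $|x_i'-x_i^\star|\le h$ for all $i$. Then $\mathrm{HV}(\mathbf f(X'))\ge V^\star-Ch^{\min(\nu,1)}$. If $X^\star$ is interior, the exponent improves to $\min(\nu,2)$.*

*Proof.* The first claim follows from Hölder continuity and Lemma A.1(a). For the second, we may assume $\nu>1$. Put $Y=\mathbf f(X^\star)$, and for $v=(v_1,\dots,v_M)$ let $Jv$ be the matrix with rows $D\mathbf f(x_i^\star)v_i$. By Lemma A.1(c),
$$\Psi(v)=\sum_j\big[\mathrm{HV}(Y+(Jv)^j)-\mathrm{HV}(Y)\big]$$
is convex, and
$$\mathrm{HV}(\mathbf f(X^\star+v))=V^\star+\Psi(v)+O(|v|^{\min(\nu,2)}).$$
Since $X^\star$ is an interior maximizer, $\Psi(-sv)\le o(s)$ as $s\downarrow0$. Convexity and $\Psi(0)=0$ give $\Psi(v)\ge-\Psi(-sv)/s$. Hence $\Psi(v)\ge0$, and we take $v=X'-X^\star$. ∎

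### A.2 Posterior Estimates

Let $\mathcal H_t$ be the subspace of functions vanishing on $D_t$. Its reproducing kernel is the posterior covariance, so
$$\sigma_t(x)=\max\{|g(x)|:g\in\mathcal H_t,\ \|g\|\le1\}.$$

**Lemma A.3.**

*(a) Suppose $\tilde{\mathbf f}$ agrees with the data and its components have norm at most $B'$. Let $X$ be a batch with posterior covariance matrix $\Sigma$. Then*
$$\hat f_{t,j}(X)\overset{d}=\tilde f_j(X)+\Sigma^{1/2}(Z_j-z_j),$$
*where the $Z_j$ are independent standard normal vectors and $\|z_j\|_2\le B'$. In particular, $\hat{\mathbf f}_t(x)\overset d=\mathbf f(x)+\sigma_t(x)(Z-z)$ with $|z|\le B$.*

*(b) For $x\in\mathcal X$ and $0<h\le1$, there is a smooth $g$ with $\|g\|\le1$ and $0\le g\le g(x)=ch^\nu$ that vanishes at distance $h$ or more from $x$. Hence $\sigma_t(x)\ge c\operatorname{dist}(x,D_t)^\nu$.*

*(c) At most $Cs^{-d/\nu}$ rounds query a solution whose current posterior standard deviation exceeds $s$.*

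*(d) Let $\nu>1$, and let $Q\subseteq\mathcal X$ be a cube of side $\rho$ containing $x$ and some $x_0\in D_t$. Then*
$$\sigma_t(x)\le C\,\frac{|x-x_0|}{\rho}\Big(\max_Q\sigma_t+\rho^\nu\Big).$$

*Proof.* (a) The function $\tilde f_j-\mu_{t,j}$ is the orthogonal projection of $\tilde f_j$ onto $\mathcal H_t$, so its norm is at most $B'$. The evaluation map $E:\mathcal H_t\to\mathbb R^q$ satisfies $EE^*=\Sigma$. It therefore sends this function to $\Sigma^{1/2}z_j$ for some $z_j$ with $\|z_j\|_2\le B'$.

(b) A fixed smooth bump rescaled to radius $h$ has Sobolev norm at most $Ch^{-\nu}$.

(c) This is the known estimate credited in Section 2, and we include a short proof. Choose one such solution from each of $N$ rounds. The determinant of their kernel matrix is a product of conditional variances, so it is at least $s^{2N}$.

For every $m\ge1$, some subspace of dimension less than $m$ lies within $Cm^{-\nu/d}$ of every $k(\cdot,x)$. For large $m$, take the representers of the derivatives of order at most $\lfloor\nu\rfloor$ on a regular grid and apply Taylor's theorem. For bounded $m$, take $\{0\}$. The ordered eigenvalues of the kernel matrix therefore satisfy $\sum_{i\ge m}\lambda_i\le CNm^{-2\nu/d}$. Taking $m=\lceil i/2\rceil$ gives $\lambda_i\le CNi^{-1-2\nu/d}$. Thus
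$$s^{2N}\le(CN)^N(N!)^{-1-2\nu/d}\le(CN^{-2\nu/d})^N .$$

(d) Take $g\in\mathcal H_t$ with $\|g\|\le1$, and let $P$ be its Taylor polynomial of degree $\lfloor\nu\rfloor$ at $x_0$. On $Q$ we have $|g-P|\le C\rho^\nu$ and $|\nabla g-\nabla P|\le C\rho^{\nu-1}$. Equivalence of norms on polynomials gives $\max_Q|\nabla P|\le C\rho^{-1}\max_Q|P|$. Since $|g|\le\sigma_t$, it follows that $|\nabla g|\le C\rho^{-1}(\max_Q\sigma_t+\rho^\nu)$ on $Q$. Now integrate from $g(x_0)=0$. ∎

### A.3 Upper Bounds

Let $\alpha_t=\max a_t$. By Lemma A.1(a), every gain function in Section 4 satisfies
$$|G_t(y)-G_t(y')|\le C(1+|y|+|y'|)^{K-1}|y-y'|.\tag{1}$$
A predicted point above $(V^\star+1)\mathbf 1$ gives a gain of at least 1. Lemma A.3(a) therefore yields
$$\alpha_t\ge c\exp(-C/\sigma_t(x)^2)\qquad\text{whenever }\sigma_t(x)>0.\tag{2}$$

**Lemma A.4.** *Every rule in Section 4 has the following properties for $T\ge2$.*

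*(a) Some $t<T$ has $\alpha_t\le CT^{-\min(1,\nu/d)}$.*

*(b) Every $x\in\mathcal X$ has $\sigma_T(x)\le C(\log T)^{-1/2}$ and $\operatorname{dist}(x,D_T)\le C(\log T)^{-1/(2\nu)}$.*

*(c) If $\alpha_t\ge cr_t$ for all $t$, then $r_T\le CT^{-\nu/d}$.*

*Proof.* Let $X$ be the batch chosen at time $t$, and let $s_t=\max_{x\in X}\sigma_t(x)$. We have $G_t(\mathbf f(X))\le V_{t+1}-V_t$. By (1) and Lemma A.3(a),
$$\alpha_t\le r_t-r_{t+1}+Cs_t .$$
By Lemma A.3(c), at least $T/2$ of the times $t<T$ have $s_t\le CT^{-\nu/d}$. One of them also has $r_t-r_{t+1}\le2r_0/T$, which proves (a).

Part (b) follows from (a), (2), the inequality $\sigma_T\le\sigma_t$, and Lemma A.3(b).

For (c), we may assume $c<1$. Each of the $T/2$ times above has $r_{t+1}\le(1-c)r_t+CT^{-\nu/d}$, and regret never increases. Hence $r_T\le(1-c)^{T/2}r_0+CT^{-\nu/d}$. ∎

**Lemma A.5.** *Put $\beta=\min(\nu,p)$, and assume regularity if $p=2$. Whenever $r_t>0$, the one-step rule satisfies*
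$$\alpha_t\ge c\,r_t\exp\big(-Cr_t^{-2(\nu-\beta)/\beta}\big).$$

*Proof.* Let $X^\star$ be optimal, and interior if $p=2$. Let $x_i'$ be an evaluated solution nearest to $x_i^\star$. Put $h_i=|x_i'-x_i^\star|$ and $y_i'=\mathbf f(x_i')$, and let $Y'_{-i}$ be $Y'=(y_1',\dots,y_M')$ without its $i$th member. We claim that some $i$ satisfies
$$r_t\le Ch_i^\beta,\qquad \mathrm{HV}(Y'_{-i}\cup\{y\})\ge V^\star\ \text{ for all }y\ge\mathbf f(x_i^\star)+Ch_i^\beta\mathbf 1.\tag{3}$$

*Case $p=1$.* Choose $\omega_i=Ch_i^\beta\ge|\mathbf f(x_i^\star)-y_i'|$. Put $e_i(\lambda)=\mathrm{HV}(Y'\cup\{y_i'+\lambda\mathbf 1\})-\mathrm{HV}(Y')$ and $W=V^\star-\mathrm{HV}(Y')\ge r_t$. Subadditivity of volume gives $W\le\sum_ie_i(\omega_i)$, so some $i$ has $e_i(\omega_i)\ge W/M$. Lemma A.1(a) then gives $r_t\le C\omega_i$. Convexity and $e_i(0)=0$ give $e_i(M\omega_i)\ge W$. The raised point dominates $y_i'$, which can therefore be dropped. This proves (3).

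*Case $p=2$.* Choose $i$ with $h_i$ largest. Two applications of Lemma A.2 give
$$r_t\le Ch_i^\beta,\qquad\mathrm{HV}(Y'_{-i}\cup\{\mathbf f(x_i^\star)\})\ge V^\star-Ch_i^\beta .$$
Regularity gives $\mathrm{HV}(Y'_{-i})\le V^\star-\kappa$. If $Ch_i^\beta\le\kappa/2$, the point $\mathbf f(x_i^\star)$ contributes at least $\kappa/2$, and Lemma A.1(b) proves (3). Otherwise $h_i$ is bounded below. A large enough constant in (3) then makes $\mathrm{HV}(\{y\})\ge V^\star$.

By (3) and $\sigma_t(x_i^\star)\ge ch_i^\nu$,
$$a_t(x_i^\star)\ge r_t\,\mathbb P\big(Z\ge(B+Ch_i^{\beta-\nu})\mathbf 1\big)\ge c\,r_t\exp\big(-Ch_i^{-2(\nu-\beta)}\big).$$
Finally, $h_i\ge cr_t^{1/\beta}$. ∎

**Lemma A.6.** *Both $M$-REHVI and CHO-EI satisfy $\alpha_t\ge cr_t$.*

*Proof.* Both gains are at least $(\mathrm{HV}(\{y_1,\dots,y_M\})-V_t)^+$. Apply Lemma A.3(a) at an optimal batch $X^\star$. The density of each $Z_j-z_j$ is bounded below on the Euclidean unit ball. Hence
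$$a_t(X^\star)\ge c\,\mathbb E\big(\mathrm{HV}(\mathbf f(X^\star)+\xi)-V_t\big)^+,$$
where the columns of $\xi$ are $\Sigma^{1/2}$ times independent uniform vectors in that ball. These columns are independent and centered. By Lemma A.1(c), Jensen's inequality applies to one column at a time and gives $\mathbb E\,\mathrm{HV}(\mathbf f(X^\star)+\xi)\ge V^\star$. ∎

### A.4 A Lower Bound for Fewer than $M$ Replacements

Both of our constructions use the following conventions.

- **Extra objectives.** We specify points in the plane. For $K>2$, append coordinates equal to 1.
- **Cutoffs.** Cutoffs are fixed smooth functions $\psi:\mathcal X\to[0,1]$ with disjoint supports. Each equals 1 on a cube, called its *plateau*. By Lemma A.4(b), there is a constant $t_1$ such that $D_{t_1}$ meets every plateau.
- **Norms.** Replacing $(\mathbf f,k)$ by $(\lambda\mathbf f,\lambda^2k)$ preserves RKHS norms and acquisition maximizers, and multiplies hypervolumes by $\lambda^K$. The families $\mathbf f^\varepsilon$ below have derivatives bounded uniformly in $\varepsilon$. By rescaling, we may assume that their norms are at most $B/2$.

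**Lemma A.7.** *There are positive points $\pi_1,\dots,\pi_{2M}$ such that the odd-indexed set $O$ and the even-indexed set $E$ have the same hypervolume $H$, and every other subset of at most $M$ of them has smaller hypervolume.*

*Proof.* Start from $\pi_j=(2^j,2^{-j})$. Multiply the second coordinate of $\pi_1$ and the first coordinate of $\pi_{2M}$ by $13/16$. The points are mutually non-dominated, so a subset with fewer than $M$ points is not optimal.

Consider an $M$-subset with successive index gaps $g_1,\dots,g_{M-1}$ that contains $b$ of the two end points. Its hypervolume is $M-\frac3{16}b-\sum_i2^{-g_i}$. For integers $g\ge1$ we have $2^{-g}\ge\frac14-\frac3{16}(g-2)$, with equality only at $g=2$. Also $\sum_ig_i\le2M-3+b$. The hypervolume is therefore at most $H=M-\frac{M-1}4-\frac3{16}$, with equality exactly for $O$ and $E$. ∎

Take cutoffs $\psi_j$ supported in the interior of $\mathcal X$, with plateaus $U_j$. For $0<\varepsilon\le1/2$, define
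$$\mathbf f^\varepsilon=\sum_{j=1}^{2M}\psi_j\pi_j-\varepsilon\psi_2\pi_2 .$$

**Proposition A.8.** *Let $q<M$. For large $T$, the run of $q$-REHVI on $\mathbf f^\varepsilon$ satisfies $|D_T\cap U_2|\le C(\log T)^{d/(2\nu)}$, uniformly in $\varepsilon$.*

*Proof.* For $t\ge t_1$, Lemma A.7 gives $V_t=H$ and $\mathbf f^\varepsilon(\mathcal P_t^M)=O$. Put $s=c_0(\log T)^{-1/2}$. Suppose that at some time $t_1\le t<T$ the chosen batch has $x_1\in U_2$ and $\sigma_t(x_i)\le s$ for all $i$. Then $x_1$ maximizes the marginal gain
$$\Gamma(x)=\mathbb E\Big[\mathrm{HV}_M\big(O\cup\hat{\mathbf f}_t(\{x,x_2,\dots,x_q\})\big)-\mathrm{HV}_M\big(O\cup\hat{\mathbf f}_t(\{x_2,\dots,x_q\})\big)\Big].$$
The integrand is nonnegative and has bounded second moment.

We first bound $\Gamma(x_1)$. Consider a subset of at most $M$ points that uses $\hat{\mathbf f}_t(x_1)$. After its predicted points are replaced by their true values, it is dominated by a set of at most $M$ of the $\pi_j$. That set contains $\pi_2$ and at most $q<M$ even-indexed points, so its hypervolume is at most $H-c$. The integrand therefore vanishes if all predictions lie within a small constant of the truth. Lemma A.3(a) and the Cauchy–Schwarz inequality give
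$$\Gamma(x_1)\le Ce^{-c/s^2}=CT^{-c/c_0^2}.$$

Next choose $w\in U_1$ at distance at least $cT^{-1/d}$ from $D_t\cup\{x_2,\dots,x_q\}$. Lemma A.3(b) gives a bump $g$ that vanishes on this set and has $g(w)=\tau\asymp T^{-\nu/d}$. At the values of $\tilde{\mathbf f}=\mathbf f^\varepsilon+g\mathbf 1$, the integrand of $\Gamma(w)$ is at least $c\tau$, because $\pi_1$ can be replaced by $\pi_1+\tau\mathbf 1$. By Lemma A.1(a), it remains at least $c\tau/2$ within a small multiple of $\tau$ of those values. By Lemma A.3(a), this event has probability at least $c\tau^{qK}$. Thus
$$\Gamma(w)\ge cT^{-(qK+1)\nu/d}.$$

For small $c_0$ and large $T$, this contradicts the maximality of $x_1$. After time $t_1$, every batch that meets $U_2$ must therefore contain a solution with $\sigma_t>s$. Lemma A.3(c) completes the proof. ∎

### A.5 A Lower Bound for Smooth Kernels

**The front.** For $0<\varepsilon\le1/4$ and $u,v\in[0,1]$, define left and right points
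$$L(u)=\Big(5-u,\frac{100-6u}{5-u}\Big),\qquad L_1=\Big(6,\frac{105-2\varepsilon}6\Big),\qquad L_2=\Big(7,\frac{108-\varepsilon}7\Big),$$
$$R(v)=\Big(\frac{100-6v}{5-v},5-v\Big),\qquad R_1=\Big(\frac{105-2\varepsilon}6,6\Big),\qquad R_2=\Big(\frac{81}2,2\Big).$$
A left point $(l_1,l_2)$ and a right point $(r_1,r_2)$ have joint hypervolume $l_1l_2+r_1r_2-l_1r_2$. Subtracting 175 gives the following table.

| | $R(v)$ | $R_1$ | $R_2$ |
|---|---|---|---|
| $L(u)$ | $-u-v-uv$ | $-2\varepsilon$ | $-4-4u$ |
| $L_1$ | $-2\varepsilon$ | $-1-4\varepsilon$ | $-1-2\varepsilon$ |
| $L_2$ | $v-2-\varepsilon$ | $-4-3\varepsilon$ | $-\varepsilon$ |

The left points are dominated by $(7,23.5)$, and the right points by $\{(17.5,6),(23.5,5),(40.5,2)\}$. Two points on the same side therefore have hypervolume at most 169.

If $M>2$, add 1 to the first coordinate of all these points, and introduce the *anchors* $(10^{4-4j},10^{4j})$ for $1\le j\le M-2$. The first anchor covers the added strip. In the presence of all anchors, the other points thus add exactly their unshifted hypervolume, which is less than 1000 in total. Each anchor covers an area above 5000 that no other point covers.

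Let $H$ be 175 plus the hypervolume of the anchors, if there are any. We have shown:

> **(∗)** A set of at most $M$ of these points has hypervolume at most $H-1$, unless it consists of all anchors and one of the pairs $\{L(u),R(v)\}$, $\{L(u),R_1\}$, $\{L_1,R(v)\}$, $\{L_2,R_2\}$. In these cases its hypervolume is $H$ plus the table entry.

**The problem.** Put $\delta=(2\varepsilon)^{1/p}$. We choose solutions $a,b$ and initial observations $x_a,x_b$ with $\|x_a-a\|_p=\|x_b-b\|_p=\delta$.

- For $p=1$, let $a$ and $b$ be opposite corners of $\mathcal X$. The initial design consists of $x_a$, $x_b$ and $n_0-2$ fixed interior solutions.
- For $p=2$, let $x_a,x_b$ be two interior solutions of the given design, and place $a,b$ at distance $\delta$ from them.

The functions $u(x)=\|x-a\|_p^p$ and $v(x)=\|x-b\|_p^p$ are polynomials on $\mathcal X$. Take cutoffs $\psi_L,\psi_R$ whose plateaus are fixed neighborhoods in $\mathcal X$ of the two corners ($p=1$) or of $x_a,x_b$ ($p=2$). Choose their supports small enough that $u\le1$ and $v\le1$ on them, respectively, for small $\delta$. Define
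$$\mathbf f^\varepsilon(x)=\psi_L(x)L(u(x))+\psi_R(x)R(v(x))+\sum_P\psi_P(x)P,$$
where $P$ ranges over $L_1,R_1,L_2,R_2$ and the anchors. By (∗), $V^\star=H$, and for $p=2$ the problem is $1$-regular.

Let $\Omega_a=\{u<2\varepsilon\}$ and $\Omega_b=\{v<2\varepsilon\}$. For small $\delta$, these sets lie in the plateaus of $\psi_L$ and $\psi_R$, and the initial design avoids them. While both remain unqueried, (∗) gives $V_t\le H-\varepsilon$.

**Proposition A.9.** *Let $\nu>1$. Put $\eta=1$ for REHVI and $\eta=\varepsilon$ for the one-step rule. There is $c_0>0$ such that, for small $\delta$ and large $T$, the condition*
$$\delta^\nu\le c_0\,\eta\,(\log T)^{-1/2}\tag{4}$$
*implies that $D_T$ avoids $\Omega_a\cup\Omega_b$. In particular, $r_T\ge\varepsilon$.*

*Proof.* Write $\mathbf f=\mathbf f^\varepsilon$. Assume inductively that $t<T$ and that $D_t$ avoids both sets. We show that no $x\in\Omega_a$ maximizes $a_t$. The argument for $\Omega_b$ is the same, with $L_1$ in place of $R_1$. Note that $|x-x_a|\le2\delta$. All constants below are independent of $\delta$, $t$ and $T$.

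*Step 1: early rounds.* Let $t<t_1$. Some solution is at distance at least $c$ from $D_t$, so (2) and Lemma A.3(b) give $\alpha_t\ge c$. On the other hand, $G_t(\mathbf f(x_a))=0$ because $x_a$ has been evaluated. The unit ball of $\mathcal H$ is uniformly Lipschitz, so $|\mathbf f(x)-\mathbf f(x_a)|+\sigma_t(x)\le C\delta$. By (1), $a_t(x)\le C\delta<\alpha_t$ for small $\delta$.

From now on let $t\ge t_1$. Every plateau has been sampled, so $V_t=H-\varepsilon$. By (∗), the incumbent points are exactly $L_2$, $R_2$ and the anchors.

*Step 2: an upper bound in $\Omega_a$.* Combine $\mathbf f(x)=L(u(x))$ with at most $M-1$ points available to the rule. For REHVI, (∗) bounds the resulting hypervolume by $H-1$. For the one-step rule it gives $H-2\varepsilon$, because every observation in the support of $\psi_R$ has $v\ge2\varepsilon$. Both bounds are at most $V_t-\eta/2$.

Hence $G_t(y)=0$ whenever $|y-\mathbf f(x)|\le c\eta$. Write $\sigma=\sigma_t(x)$, which is positive since $x\notin D_t$. By (1) and Lemma A.3(a),
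$$a_t(x)\le C\sigma\,\mathbb E\big[(1+|Z|)^K;\ B+|Z|\ge c\eta/\sigma\big]\le C_1\sigma\exp(-c_1\eta^2/\sigma^2).\tag{5}$$

*Step 3: a lower bound nearby.* Let $w$ lie in the plateau of $\psi_L$. We claim that, for all $\lambda\ge0$,
$$G_t(y)\ge c\lambda\qquad\text{whenever }y\ge\mathbf f(w)+(C\eta+\lambda)\mathbf 1 .$$
For REHVI we have $\eta=1$, and the box of $y$ alone suffices if $C$ is large. For the one-step rule, combine $\mathbf f(w)$ with $R_1$ and the anchors. This set has hypervolume $V_t-\varepsilon$ for every such $w$, and $\mathbf f(w)$ contributes 70 to it. The claim then follows from Lemma A.1(b).

Taking $\lambda=\sigma_t(w)>0$ gives
$$a_t(w)\ge c_2\,\sigma_t(w)\exp\big(-C_2\eta^2/\sigma_t(w)^2\big).\tag{6}$$
Fix $\Lambda>\max\{C_1/c_2,\sqrt{C_2/c_1}\}$. By (5) and (6),
$$\sigma_t(w)\ge\Lambda\sigma\quad\Longrightarrow\quad a_t(w)>a_t(x).\tag{7}$$

*Step 4: a maximizer cannot have small variance.* By Lemma A.3(b), the plateau of $L_2$ contains a solution $w'$ with $\sigma_t(w')\ge cT^{-\nu/d}$. With probability at least $c$, its prediction exceeds $L_2+\sigma_t(w')\mathbf 1$. Replacing $L_2$ by this prediction shows that $\alpha_t\ge cT^{-\nu/d}$. If $x$ is a maximizer, (5) and the boundedness of $\sigma$ therefore force
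$$\sigma\ge c_3\,\eta\,(\log T)^{-1/2}.\tag{8}$$

*Step 5: a better solution exists.* Suppose that $x$ is a maximizer. Let $Q$ be a cube of side $m\delta$ in the plateau of $\psi_L$ that contains $x$ and $x_a$. For any fixed $m\ge2$, such a cube exists when $\delta$ is small. By Lemma A.3(d), we can fix $m$ so large that
$$\max_Q\sigma_t\ge2\Lambda\sigma-(m\delta)^\nu .$$
Choose $c_0=\Lambda c_3m^{-\nu}$. Then (4) and (8) give $(m\delta)^\nu\le\Lambda\sigma$. Some $w\in Q$ therefore has $\sigma_t(w)\ge\Lambda\sigma$, and (7) contradicts the maximality of $x$. ∎

**Remark A.10 (Random initial designs).** The proof uses only that $D_0$ avoids $\Omega_a\cup\Omega_b$ and contains solutions within a fixed multiple of $\delta$ of $a$ and of $b$. For fixed $a$ and $b$, a design of $n_0\ge2$ independent uniform solutions has these properties with probability at least $c\delta^{2d}$. Under (4), the expected regret is then at least $c\delta^{p+2d}$. For $\nu>p$ and the choices of $\delta$ below, this is again a power of $1/\log T$.

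### A.6 Proofs of the Theorems

**Proof of Theorem 4.3.** We first prove both lower bounds. Suppose that an algorithm run on the problem $\mathbf f^\varepsilon$ of Section A.4 always has $|D_T\cap U_2|\le N$, where $N$ is large and does not depend on $\varepsilon$.

Split $U_2$ into at least $2(N+M)$ equal cubes of side $\asymp N^{-1/d}$, and choose one uniformly at random. By Lemma A.3(b), there is a bump $g\ge0$ that vanishes outside the interior of this cube, has height $\asymp N^{-\nu/d}$, and satisfies $|\pi_2|\,\|g\|\le B/2$. Let $2\varepsilon$ be this height, which is the same for all cubes, and put
$$\mathbf f=\mathbf f^\varepsilon+g\pi_2 .$$
This problem attains the point $(1+\varepsilon)\pi_2$, so $V^\star\ge H+c\varepsilon$. It is regular for large $N$: any $M-1$ of its points have hypervolume at most $H-c$, and $\mathbf f$ vanishes on the boundary.

With probability at least $1/2$, the interior of the chosen cube contains no solution queried or recommended in the run on $\mathbf f^\varepsilon$. The run on $\mathbf f$ is then identical, and its recommendation has hypervolume at most $H$. Some choice of cube therefore gives expected regret at least $cN^{-\nu/d}$.

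For $q$-REHVI with $q<M$, Proposition A.8 allows $N\asymp(\log T)^{d/(2\nu)}$, which gives the lower bound in part 1. For an arbitrary algorithm, $N=n_0+MT$ gives the lower bound in part 2.

For the upper bound in part 1, recommend a set maximizing $\mathrm{HV}(\mu_T(\cdot))$. Since $|\mathbf f-\mu_T|\le B\sigma_T$, Lemmas A.1(a) and A.4(b) bound its regret by $C(\log T)^{-1/2}$. The upper bound in part 2 follows from Lemmas A.6 and A.4(c). ∎

**Proof of Theorem 4.1.** The upper bound follows from Lemmas A.4(b) and A.2. For $\nu<p$, the lower bound is part 1 of Theorem 4.3 with $q=1$. For $\nu>p$, apply Proposition A.9 with $\delta^\nu=c_0(\log T)^{-1/2}$. This gives
$$r_T\ge\delta^p/2\asymp(\log T)^{-p/(2\nu)}.\qquad∎$$

**Proof of Theorem 4.2.** For $\nu<p$, Lemma A.5 gives $\alpha_t\ge cr_t$. The upper bound then follows from Lemma A.4(c), and the lower bound from part 2 of Theorem 4.3.

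For $\nu>p$, we may assume $r_T>0$. Lemmas A.5 and A.4(a), together with $r_T\le r_t$, give
$$r_T\exp\big(-Cr_T^{-2(\nu-p)/p}\big)\le CT^{-\min(1,\nu/d)} .$$
Hence $r_T\le C(\log T)^{-p/(2(\nu-p))}$.

For the lower bound, apply Proposition A.9 with $\eta=\varepsilon=\delta^p/2$ and $\delta^{\nu-p}=\frac{c_0}2(\log T)^{-1/2}$. Condition (4) holds, and $\delta\to0$ because $\nu>p$. Therefore
$$r_T\ge\delta^p/2\asymp(\log T)^{-p/(2(\nu-p))}.\qquad∎$$
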